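\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,cite}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\W{\mathcal{W}}
\def\Oo{\mathbf{0}}
\def\m{\mathbf{m}}
\def\f{\mathfrak{f}}
\def\ep{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}

\title{Arbitrary-Order Differentiators for Noisy Sampled Signals:
When Finitely Many Samples Give the Best Worst-Case Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the causal differentiation of uniformly sampled signals
with known positive bounds $N$ on the noise and $L$ on the $n$-th derivative.
For $n=2$, a linear program is known to reach the best worst-case accuracy
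after a fixed number of samples. Here, a linear program with best worst-case
accuracy is given for every $n\ge2$, and it is determined when a fixed number
of samples suffices. For $n\ge4$, it never does. For $n=3$ and sampling period
$T$, it does if and only if $N/(LT^3)$ avoids an infinite sequence of
intervals, whose endpoints are either explicit or located to within $1/48$.
Also for $n=3$, the best accuracy is found in closed form on a set of ratios
of asymptotic density one half. For every order, the relative loss caused by
a finite window decays exponentially with the window's length.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ digital} differentiator has access only to noisy samples of
a signal, and it can store only finitely many of them. It is therefore of
interest to know how accurate such a device can be, and how many samples it
needs in order to be that accurate. Error bounds for high-gain
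observers~\cite{VK} and sliding-mode differentiators~\cite{Levant} describe
particular algorithms and do not answer these questions.

For signals with bounded second derivative, both questions were answered by
Haimovich, Seeber, Aldana-L\'opez, and G\'omez-Guti\'errez
\cite[Theorem~1]{HSAG}. Their linear program has the best worst-case accuracy
among causal differentiators, and this accuracy becomes constant after an
explicit number of steps. Later first-order designs dispense with the
knowledge of the noise bound~\cite{SH23,ASHG}. Recently, Seeber and
Haimovich~\cite{SH26} obtained optimal differentiators of arbitrary order for
measurements available in continuous time. The accuracy limits are then those
of the Landau--Kolmogorov problem on an interval~\cite{Pinkus,Mihalin} or a
half-line~\cite{SC,AAT}. With a bounded third derivative, in particular, the
half-line limits are attained by formulas with three suitably placed
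points~\cite{Matorin,Stechkin}. These results do not give the best accuracy
for a prescribed sampling period.

The present paper extends \cite[Theorem~1]{HSAG} to signals with bounded
$n$-th derivative, for every $n\ge2$ and every sampling period. Its main
contribution is to determine when the best accuracy is reached after finitely
many samples. For $n\ge4$ this never happens. For $n=3$, in contrast to both
the first-order and the continuous-time case, the answer changes infinitely
often as the sampling period decreases. The exceptional parameters are
identified, and a bound on the number of samples and a closed form for the
accuracy are given on explicit parameter sets.

Several tools come from optimal recovery. The duality that yields optimal
linear methods for inexact data is that of Marchuk and Osipenko~\cite{MO},
see also~\cite{MR}. Interpolation by splines having the knots of an extremal
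perfect spline goes back to~\cite{MRW,GP}, and comparison with perfect splines
by counting zeros is classical~\cite{SC,Pinkus}. Lemma~\ref{lem:ext},
Lemma~\ref{lem:comp}, and Theorem~\ref{thm:main}a) adapt these ideas to the
present setting. The results on the number of samples are obtained by
comparing an extremal signal with its mirror images under the reflections
that preserve the sampling grid.

\textbf{Notation:} The positive integers are denoted by $\N$. We write
$\sigma_j:=(-1)^j$ and $t_+:=\max\{t,0\}$. The $i$-th derivative of $f$ is
$f^{(i)}$, with primes used for $i\le3$, and $\Oo$ is the zero vector.
A spline of degree $i$ is a piecewise polynomial of degree at most $i$ and
class $C^{i-1}$.

\section{Problem Statement and Formulation}

\subsection{Problem statement}

Let $n\ge2$ and $L,N,T>0$ be given. A signal $\f:[0,\infty)\to\R$ with
Lipschitz continuous $\f^{(n-1)}$ is measured at the instants $t_j=jT$, and
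the measurements $m_j$ obey
\begin{equation}\label{eq:model}
 |\f^{(n)}(t)|\le L\ \text{ for almost all }t,\qquad
 |m_j-\f(t_j)|\le N .
\end{equation}
Throughout, $r\in\{1,\dots,n-1\}$ is the order of the estimated derivative and
$k\ge n-1$ is the current step. For smaller $k$, no finite error bound exists.

\begin{prob}
Estimate $\f^{(r)}(t_k)$ from $\m=[m_0,\dots,m_k]^T$ with the least possible
worst-case error, and decide whether this error stops improving after
finitely many steps.
\end{prob}

\subsection{Possible values for the derivatives}

Let $\F_k^r(\m)$ be the interval of values $\f^{(r)}(t_k)$ over all signals
that satisfy \eqref{eq:model} for $j\le k$. Call $\m$ \emph{possible} if this
interval is nonempty. Denote its length by $\W_k^r(\m)$, and the supremum of
this length over all possible $\m$ by $\bar\W_k^r$. Every causal
differentiator has worst-case error at least $\bar\W_k^r/2$ at step $k$.

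\subsection{Normalized samples and measurements}

It is convenient to reverse time and to set
\begin{equation}\label{eq:scale}
 \rho:=\frac{N}{LT^n},\qquad f(t):=\frac{\f(t_k-Tt)}{LT^n},\qquad
 y_j:=\frac{m_{k-j}}{LT^n},
\end{equation}
so that $\f^{(r)}(t_k)=LT^{n-r}\sigma_rf^{(r)}(0)$. Let $\Lc$ be the set of
$f\in C^{n-1}(\R)$ for which $f^{(n-1)}$ has Lipschitz constant one. After
extending $f$ to $\R$, conditions \eqref{eq:model} become $f\in\Lc$ and
$|f(j)-y_j|\le\rho$. For $k\le\infty$, define
\[
 \A_k:=\{f\in\Lc:|f(j)|\le\rho\text{ for all integers }0\le j\le k\},\qquad
 E_k^r:=\max_{f\in\A_k}\sigma_rf^{(r)}(0),\qquad
 \bar h_k^r:=LT^{n-r}E_k^r .
\]
The constraints at $0,\dots,n-1$ bound $f(0),\dots,f^{(n-1)}(0)$. By the
Arzel\`a--Ascoli theorem, the maxima hence exist and $E_k^r$ converges
monotonically to $E_\infty^r$. Since $\A_k=-\A_k$,
\begin{equation}\label{eq:zero}
 \W_k^r(\Oo)=2\bar h_k^r .
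\end{equation}

\section{Main Results}

\subsection{Construction of the differentiator}

Let $p\ge n-1$. Consider integer \emph{nodes} $0\le x_0<\dots<x_p$ and
$p+1-n$ real \emph{knots} $\xi_{n-1}<\dots<\xi_{p-1}$. Put
$\xi_{n-2}:=-\infty$ and $\xi_p:=\infty$, and call the $p+2-n$ intervals
$I_j:=(\xi_{j-1},\xi_j)$, $n-1\le j\le p$, \emph{pieces}. A function
$P\in\Lc$ is an \emph{alternating spline} with these nodes and knots if
\begin{equation}\label{eq:alt}
 P(x_j)=\sigma_j\rho\quad(0\le j\le p),\qquad
 P^{(n)}=\sigma_{j+1}\ \text{ on }I_j\quad(n-1\le j\le p).
\end{equation}
The next lemma is proven in Section~\ref{sec:gen}.

\begin{lem}\label{lem:ext}
For finite $k$, the set of maximizers defining $E_k^r$ does not depend on $r$.
Its elements are called \emph{extremal for $k$}. There is an alternating spline
$P_k$ with $0=x_0<\dots<x_p\le k$ such that
\begin{enumerate}[a)]
\item every function extremal for $k$ coincides with $P_k$ on $[0,x_p]$;
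\item for $1\le j\le p$, $x_j$ is the first integer after $x_{j-1}$ at which
$P_k=\sigma_j\rho$;
\item $x_{j+1-n}<\xi_j<x_j$ for $n-1\le j\le p-1$.
\end{enumerate}
\end{lem}

Fix one such $P_k$ for each $k$. It does not depend on the measurements, and
the proof obtains it from the convex program \eqref{eq:dual} in $k+1$
variables.

By the Schoenberg--Whitney theorem~\cite{SW}, interpolation at
$x_0,\dots,x_p$ by splines of degree $n-1$ with knots
$\xi_{n-1},\dots,\xi_{p-1}$ is uniquely solvable if
$x_{j+1-n}<\xi_j<x_{j+1}$ for all knots. This holds by item~c). The
interpolant $S$ of the values $y_{x_j}$ thus defines coefficients $c_j^r$
through
\begin{equation}\label{eq:fir}
 S^{(r)}(0)=\sum_{j=0}^pc_j^r\,y_{x_j}.
\end{equation}
Introduce variables $f_j^i$, $0\le j\le k$, $0\le i\le n-1$, which stand for
$f^{(i)}(j)$, and the constraints
\begin{subequations}\label{eq:lp}
\begin{align}
 |f_j^0-y_j|&\le\rho, &&0\le j\le k,\label{eq:lpa}\\
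 \Big|f_{j+1}^i-\sum_{l=i}^{n-1}\frac{f_j^l}{(l-i)!}\Big|
   &\le\frac1{(n-i)!}, &&0\le j<k,\ 0\le i<n,\label{eq:lpb}\\
 \Big|f_0^i-\sum_{j=0}^pc_j^if_{x_j}^0\Big|
   &\le|P_k^{(i)}(0)|-\rho\sum_{j=0}^p|c_j^i|, &&1\le i<n.\label{eq:lpc}
\end{align}
\end{subequations}
The proposed differentiator maximizes and minimizes $LT^{n-r}\sigma_rf_0^r$
subject to \eqref{eq:lp} and outputs the mean of the two values. Let
$w_k^r(\m)$ be their difference, and $\bar w_k^r$ its supremum over all
possible $\m$. To limit the effort, one may keep only the last $K+1\ge n$
measurements, which amounts to replacing $k$ by $\min\{k,K\}$ in
\eqref{eq:lp}.

\begin{rem}\label{rem:taylor}
For $n=2$, \eqref{eq:lpa}--\eqref{eq:lpb} are the constraints of~\cite{HSAG}.
Already for $n=3$, these two groups alone need not give the best accuracy,
as the Appendix shows.
\end{rem}

\subsection{Convergence and worst-case accuracy}

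The accuracy is said to \emph{settle after $K$ steps} if
$\bar h_k^r=\bar h_K^r$ for all $k\ge K$. Equivalently, some function extremal
for $K$ belongs to $\A_\infty$, so the property does not depend on $r$. If the
accuracy does not settle, then every differentiator, linear or not, that uses
only a fixed number of the latest measurements has worst-case error greater
than $\bar h_\infty^r$.

\begin{thm}\label{thm:main}
Let $n\ge2$, $L,N,T>0$, $k\ge n-1$, and $1\le r\le n-1$.
\begin{enumerate}[a)]
\item The differentiator has the best worst-case accuracy:
\[
 w_k^r(\Oo)=\W_k^r(\Oo)=\bar w_k^r=\bar\W_k^r=2\bar h_k^r,\qquad
 \bar h_k^r=LT^{n-r}|P_k^{(r)}(0)|=LT^{n-r}\min_P|P^{(r)}(0)|,
\]
where $P$ ranges over the alternating splines with nodes in $[0,k]$. The
linear estimate $LT^{n-r}\sigma_rS^{(r)}(0)$ also has worst-case error
$\bar h_k^r$.
\item Let $\kappa:=\max\{1,\rho^{1/n}\}$. There are $C,\gamma>0$, depending
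only on $n$, such that
\[
 \bar h_\infty^r\le\bar h_{k+1}^r\le\bar h_k^r
 \le(1+Ce^{-\gamma k/\kappa})\,\bar h_\infty^r\qquad\text{for }k\ge2n\kappa .
\]
\item If $n\ge4$, then $\bar h_{2k}^r<\bar h_k^r$.
\item The accuracy settles if and only if $n=2$, or $n=3$ and $\rho$ lies
outside the set $\E$ in \eqref{eq:E} below.
\end{enumerate}
\end{thm}

To describe the case $n=3$, define for $q\in\N$
\[
 A_q:=\frac{q^3}{24},\qquad B_q:=\frac{q^3}{24}-\frac{3q-1}{48},\qquad
 \Theta_q:=\frac{q^3-q}{24}-\frac{q(q-1)}{48(3q+1)} .
\]
The \emph{bands} $[B_q,A_q]$ are disjoint, since $0=B_1<A_1<B_2<A_2<\cdots$.

\begin{thm}\label{thm:three}
Let $n=3$, $L,N,T>0$, and $\omega:=(24\rho)^{1/3}$.
\begin{enumerate}[a)]
\item The accuracy fails to settle if and only if $\rho$ belongs to
\begin{equation}\label{eq:E}
 \E:=\bigcup_{q\text{ even}}[B_q,A_q)\ \cup\bigcup_{q\text{ odd}}(\theta_q,A_q],
\end{equation}
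where $\theta_1=0$ and, for odd $q\ge3$, $\theta_q$ is a constant with
$\max\{B_q,\Theta_q-\frac1{48}\}<\theta_q\le\Theta_q<A_q$.
\item If $\rho$ has distance $\delta>0$ from the union of the bands, then the
accuracy settles after
\[
 K=\Big\lfloor18(\omega+2)+\frac{(\omega+2)^3}{2\delta}\Big\rfloor
 \quad\text{steps.}
\]
\item Let $a,b\in\N$ satisfy $|b-2a|\le1$ and
\begin{equation}\label{eq:window}
 \frac2{a+b+1}\le\frac{12\rho}{ab}-b\le1-\frac2{a+b+1}.
\end{equation}
Then, for all $k\ge a+b$,
\begin{equation}\label{eq:closed}
 \bar h_k^1=\frac{2N(a+b)}{abT}+\frac{LT^2a(a+b)}6,\qquad
 \bar h_k^2=\frac{4N}{abT^2}+\frac{LT(2a+b)}3 .
\end{equation}
Both values are attained by differentiating the parabola through the
measurements $m_k$, $m_{k-a}$, and $m_{k-a-b}$.
\end{enumerate}
\end{thm}

The first components of $\E$ are $(0,\frac1{24}]$, $[\frac{11}{48},\frac13)$,
$(\theta_3,\frac98]$ with $0.96<\theta_3<0.99$, and
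$[\frac{39}{16},\frac83)$. The $q$-th band has length $O(q)$, so $\E$ is
unbounded but has asymptotic density zero. In terms of $24\rho$, condition
\eqref{eq:window} describes disjoint intervals of length $b^2+O(b)$ located
at $b^3+O(b^2)$, one for each large even $b$ and two for each large odd $b$.
Hence \eqref{eq:closed} applies on a set of ratios $\rho$ of asymptotic density
one half.

\begin{rem}
Some dependence of $K$ on the distance to the bands is unavoidable. Each
$E_k^r$ is concave, hence continuous, in $\rho>0$. The ratios for which the
accuracy settles after a given number of steps thus form a closed subset of
$(0,\infty)$. The least such number therefore tends to infinity as, for
instance, $\rho$ decreases to $1/24$.
\end{rem}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:three}}

The proof first treats the statements common to all orders, then $n\ge4$, and
finally $n=3$. It relies on the following way of counting signs.

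A function $u$ \emph{alternates $\nu$ times} if it takes nonzero values of
alternating sign at $\nu$ increasing points of continuity. For an $n$-th
derivative $d^{(n)}$, points are replaced by nonoverlapping intervals, and
values by increments of $d^{(n-1)}$. The functions considered have the form
$d=P-\lambda f$, with $P$ an alternating spline, $f\in\Lc$, and
$|\lambda|<1$. Such a $d$ has sign $\sigma_j$ at every node $x_j$ with
$|f(x_j)|\le\rho$. It has sign $\sigma_{p+1}$ \emph{far right}, i.e., for all
large $t$, because $\sigma_{p+1}d^{(n)}\ge1-|\lambda|$ on $I_p$. When the
limit $\lambda\to1$ is considered, a value is called \emph{firm} if it stays
bounded away from zero and is taken at a point that stays bounded.
\begin{enumerate}[(R1)]
\item If $u$ alternates $\nu$ times, then $u'$ alternates $\nu-1$ times, at
intermediate points. Between two bounded points, one of which has a firm
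value, the value of $u'$ can be chosen firm.
\item Suppose that $u$ alternates $\nu$ times on one side of a fixed point
$\tau$, that the value nearest to $\tau$ is firm, and that $u(\tau)\to0$. Then,
for $\lambda$ near one, $u'$ alternates $\nu$ times on that side, and the value
nearest to $\tau$ is firm.
\item On any interval, $d^{(n)}$ alternates at most as many times as there are
pieces meeting that interval.
\end{enumerate}
Rules (R1) and (R2) follow from the mean value theorem, using $\tau$ as an
additional point in (R2). Rule (R3) holds because $d^{(n)}$ has constant sign
on each piece. The counts in (R1) and (R3) remain valid if $d^{(n-1)}$ jumps
at the knots, since each jump can be assigned to the adjacent piece of the
same sign.

\subsection{The case of arbitrary $n$}\label{sec:gen}

\begin{lem}\label{lem:comp}
Let $P$ be an alternating spline.
\begin{enumerate}[a)]
\item For $0\le i<n$, $P^{(i)}$ has exactly $p+1-i$ zeros, which separate those
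of $P^{(i-1)}$ if $i\ge1$, and $\sigma_iP^{(i)}>0$ on $(-\infty,x_0]$. Every
knot satisfies $\xi_j>x_{j+1-n}$.
\item Let $f\in\Lc$, and let $S$ be a spline of degree $n-1$ with the knots
of $P$. If $|f-S|\le\rho$ at all nodes, then
$|f^{(r)}(0)-S^{(r)}(0)|\le\sigma_rP^{(r)}(0)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
a) $P$ has a zero between any two consecutive nodes and one after $x_p$. On the
other hand, $P^{(n-1)}$ has at most one zero in the closure of each of the
$p+2-n$ pieces. Rolle's theorem therefore accounts for all zeros of
$P,\dots,P^{(n-1)}$, and each piece contains one zero of $P^{(n-1)}$. All zeros
exceed $x_0$, so the signs on $(-\infty,x_0]$ are those at $-\infty$. The zero
of $P^{(n-1)}$ in $I_j$ is its $(j+2-n)$-th. It exceeds the $(j+2-n)$-th zero
of $P$, and hence $x_{j+1-n}$.

b) The function $d=P-\lambda(f-S)$, $|\lambda|<1$, alternates $p+2$ times, at
the nodes and far right. By (R1), $d^{(r)}$ alternates $p+2-r$ times in
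$(x_0,\infty)$, starting with the sign $\sigma_r$. If
$\sigma_rd^{(r)}(0)<0$, it alternates once more. Then $d^{(n)}$ alternates
$p+3-n$ times, contrary to (R3). Thus $\sigma_rd^{(r)}(0)\ge0$, and
$\lambda\to\pm1$ gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ext}]
Fix $r$ and write $\Lambda f:=\sigma_rf^{(r)}(0)$ and $E:=E_k^r$. Call
$c\in\R^{k+1}$ \emph{exact} if $\Lambda f=\sum_jc_jf(j)$ for all polynomials of
degree less than $n$. For exact $c$ and $f\in\Lc$, Taylor's formula gives
\begin{equation}\label{eq:peano}
 \Lambda f=\sum_{j=0}^kc_jf(j)+\int_0^kG(t)f^{(n)}(t)\,dt,\qquad
 G(t):=-\sum_{j=0}^kc_j\frac{(j-t)_+^{n-1}}{(n-1)!}.
\end{equation}
We claim that
\begin{equation}\label{eq:dual}
 E=\min_{c\text{ exact}}\Big(\rho\sum_j|c_j|+\int_0^k|G|\Big).
\end{equation}
The inequality ``$\le$'' follows from \eqref{eq:peano}. Conversely, the
function $y\mapsto\sup\{\Lambda f:f\in\Lc,\ |f(j)-y_j|\le\rho,\ 0\le j\le k\}$
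is concave and finite near $y=0$, so it has a supergradient $c$ there. Taking
$y_j=f(j)-\rho\sign c_j$ shows that
$\Lambda f-\sum_jc_jf(j)+\rho\sum_j|c_j|\le E$ for all $f\in\Lc$. As $\Lc$
contains all polynomials of degree less than $n$, $c$ is exact. The choice
$f^{(n)}=\sign G$ then proves \eqref{eq:dual}.

Let $c$ be a minimizer, and let $X\ge1$ be the largest index with $c_X\ne0$.
Suppose that $G$ vanishes on $(i,i+1)$ for an integer $0\le i<X$. Then
$\sum_{j>i}c_jf(j)=0$ for all polynomials of degree less than $n$. Deleting
these coefficients preserves exactness, leaves $G$ unchanged on $(0,i)$, and
makes it zero afterwards. This lowers the cost, which is impossible. Hence $G$
has finitely many zeros in $(0,X)$. By \eqref{eq:peano} and \eqref{eq:dual},
every maximizer $g$ satisfies
\begin{equation}\label{eq:slack}
 g^{(n)}=\sign G\ \text{ almost everywhere on }(0,X),\qquad
 g(j)=\rho\sign c_j\ \text{ if }c_j\ne0.
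\end{equation}

Let $G$ change sign $\mu$ times in $(0,X)$, so that it alternates $\mu+1$
times. For $0\le i\le n-2$, one has $G^{(i)}(X)=0$ and, by exactness,
$G^{(i)}(0)=0$ unless $i=n-1-r$. Passing from $G^{(i)}$ to $G^{(i+1)}$ thus
gains one alternation for $n-2$ values of $i$ and loses none for the remaining
one. Consequently, $G^{(n-1)}(t)=\sigma_n\sum_{j>t}c_j$ alternates $\mu+n-1$
times. This sum vanishes for $t<0$ and $t>X$, so the $c_j$ alternate in sign
at some indices $x_0<\dots<x_p$ with $p=\mu+n-1$. One may take $x_p=X$, either
by replacing the last index or by appending $X$ and dropping the first.

Now \eqref{eq:slack} determines $g$ on $[0,X]$, and $G$ has the sign of $-c_X$
just before $X$. Hence $g=\pm P$ on $[0,X]$ for one alternating spline $P$.
The sign is positive by Lemma~\ref{lem:comp}a) and $\Lambda g=E\ge0$. Also,
$x_0=0$, because $P(0)\le\rho$ and $P'<0$ on $(-\infty,x_0]$.
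Lemma~\ref{lem:comp}b) with $S=0$ shows that $g$ is a maximizer for every other
order as well. Since $r$ was arbitrary, the sets of maximizers coincide.

To obtain b), move $x_1,x_2,\dots$ in turn to the first integer after the
preceding node at which $P$ has the required value. If then $\xi_j\ge x_j$ for
some knot, take the least such $j$, extend the polynomial on $I_j$ to the
right, and set $p:=j$. The result is an alternating spline that is unchanged
on $[0,x_j]$. It satisfies a), b), and, with Lemma~\ref{lem:comp}a), also c).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}a)]
By Lemma~\ref{lem:comp}b) with $S=0$, every alternating spline with nodes in
$[0,k]$ satisfies $E_k^r\le|P^{(r)}(0)|$. Equality holds for $P_k$ by
Lemma~\ref{lem:ext}a). Next, Lemma~\ref{lem:comp}b) and \eqref{eq:fir} give
\[
 \Big|f^{(r)}(0)-\sum_jc_j^ry_{x_j}\Big|\le E_k^r
\]
whenever $f\in\Lc$ and $|y_{x_j}-f(x_j)|\le\rho$. This is the bound for the
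linear estimate. Maximizing its left side over such $y$ shows that the values
$f_j^i=f^{(i)}(j)$ satisfy \eqref{eq:lpc}. They satisfy \eqref{eq:lpb} by
Taylor's formula. The computed interval therefore contains $\F_k^r(\m)$.
Conversely, \eqref{eq:lpa} and \eqref{eq:lpc} confine $f_0^r$ to an interval of
length $2E_k^r$. Thus $\W_k^r(\m)\le w_k^r(\m)\le2\bar h_k^r$ for all possible
$\m$, and \eqref{eq:zero} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}b)]
The constants $C_i>0$ below depend only on $n$. Let $f$ be extremal for
$k\ge2n\kappa$. Every $t\in[0,k]$ lies in the convex hull of $n$ integers in
$[0,k]$ with spacing $\lceil\kappa\rceil$. At these integers, the Taylor
polynomial of $f$ at $t$ of degree $n-1$ is $O(\kappa^n)$. Lagrange
interpolation then gives $|f^{(i)}(t)|\le C_1\kappa^{n-i}$ for $i<n$.

Fix a smooth $\psi:\R\to(0,1]$ with $\psi(t)=e^t$ for $t\le-1$ and $\psi(t)=1$
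for $t\ge0$. Then $|\psi^{(i)}|\le C_2\psi$ for $i\le n$. For
$\gamma\in(0,1]$, put $u(t):=\psi(\gamma(t-k)/\kappa)$ and $g:=(1-u)f$ on
$[0,\infty)$. This function vanishes for $t\ge k$, and Leibniz' rule gives
$|g^{(n)}|\le1-u+C_3\gamma u$ on $[0,k]$. With $\gamma=\min\{1,1/C_3\}$, it
extends to an element of $\A_\infty$. Hence
\[
 E_k^r-E_\infty^r\le|(uf)^{(r)}(0)|\le C_4\kappa^{n-r}e^{-\gamma k/\kappa}.
\]
Finally, fix a smooth $\chi\in\Lc$ supported in $[-1,1]$ with $|\chi|\le1$,
$\chi(0)=0$, and $\chi^{(i)}(0)\ne0$ for $1\le i<n$. The function
$\kappa^n\chi(t/\kappa)$ vanishes at all integers if $\kappa=1$ and is bounded
by $\rho$ otherwise. It lies in $\A_\infty$, so that
$E_\infty^r\ge C_5\kappa^{n-r}$.
\end{IEEEproof}

\subsection{The case $n\ge4$}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}c)]
Suppose that $E_{2k}^r=E_k^r$. Then some $g\in\A_{2k}$ is extremal for $k$,
and it coincides with $P:=P_k$ on $[0,\tau]$, where $\tau:=x_p$. Consider
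\[
 d(t):=P(t)+\lambda g(2\tau-t),\qquad\lambda\to1 .
\]
The reflected nodes $2\tau-x_j$ are integers in $[0,2k]$. Thus $d$ alternates
$p+1$ times at the nodes, and $d(\tau)=(1+\lambda)\sigma_p\rho$ is firm. As
$n\ge4$, the functions $g$ and $P$ share their first three derivatives at
$\tau$, which gives
\[
 d'(\tau)=(1-\lambda)P'(\tau)\to0,\qquad
 d'''(\tau)=(1-\lambda)P'''(\tau)\to0 .
\]
Apply (R1), (R2), (R1), and (R2), in this order, to the left of $\tau$. It
follows that $d'$, $d''$, $d'''$, and $d^{(4)}$ alternate $p$, $p$, $p-1$, and
$p-1$ times, respectively. After $n-4$ further applications of (R1), $d^{(n)}$
alternates $p+3-n$ times. This contradicts (R3).
\end{IEEEproof}

\subsection{The case $n=3$ with $\rho$ outside the bands}

From now on, $n=3$ and $P=P_k$. There are $p-1$ pieces $I_2,\dots,I_p$, and
$|P|\le\rho$ at the integers in $[0,x_p]$. Write $b_j:=x_j-x_{j-1}$ for the
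\emph{gaps}. For $v>0$, the Euler spline $e_v\in\Lc$ is the $2v$-periodic
function with
\[
 e_v(t)=\frac{v^3}{24}-\frac{vt^2}4+\frac{|t|^3}6\qquad\text{for }|t|\le v.
\]
It decreases on $[0,v]$ from $v^3/24$ to $-v^3/24$. In particular,
$|e_\omega|\le\rho$, and $e_q$ maps $[0,\frac12]$ onto the band $[B_q,A_q]$.

Reflections restrict the second half of $P$ as follows.

\begin{lem}\label{lem:refl}
If $j<p$ and $2x_j>x_p$, then $j\ge2$, $x_j-\frac12<\xi_j<x_j$, and
$b_{j+1}\le b_j$.
\end{lem}

\begin{IEEEproof}
Let $\tau\in\{x_j-\frac12,x_j\}$, and suppose that
\begin{equation}\label{eq:hyp}
 \sigma_j\big[P(t_*)-P(2\tau-t_*)\big]>0\quad\text{for some }
 t_*\in(\tau,x_{j+1}).
\end{equation}
Set $d(t):=P(t)-\lambda P(2\tau-t)$, with $\lambda\to1$. Since $2\tau\ge x_p$,
the nodes $x_{j+1},\dots,x_p$ are reflected to integers in $[0,x_p]$. Hence $d$
alternates $p-j+2$ times, at $t_*$, at these nodes, and far right. The value at
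$t_*$ is firm, and $d(\tau)$ and $d''(\tau)$ tend to zero. By (R2), (R1), and
(R2), $d'''$ alternates $p-j+1$ times to the right of $\tau$. According to
(R3), \eqref{eq:hyp} therefore implies $j\ge2$ and $\xi_j>\tau$.

By Lemma~\ref{lem:ext}b), \eqref{eq:hyp} holds for $\tau=x_j-\frac12$ and
$t_*=x_j$. With Lemma~\ref{lem:ext}c), this proves the first two claims. If
$b_{j+1}>b_j$, then \eqref{eq:hyp} also holds for $\tau=x_j$ and
$t_*=x_j+b_j$, again by Lemma~\ref{lem:ext}b). This would give $\xi_j>x_j$,
which is false.
\end{IEEEproof}

\begin{lem}\label{lem:gaps}
One has $b_j\le\omega+2$ for $1\le j\le p$, and $b_j>\omega-2$ for
$2\le j<p$.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:comp}a), $|P|$ strictly decreases up to the first zero of
$P$. Between consecutive zeros, it strictly increases and then strictly
decreases. Since $|P|\le\rho$ at the integers in $[0,x_p]$, it follows that
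$|P|<\rho$ on $(x_{j-1}+1,x_j-1)$. It also follows that, for $1\le j<p$, the
maximizer $z_j$ of $|P|$ between the zeros adjacent to $x_j$ satisfies
$|z_j-x_j|<1$.

If $b_j>\omega+2$, choose $t_*$ with $t_*$ and $t_*+\omega$ in
$(x_{j-1}+1,x_j-1)$. For $\lambda$ near one,
$P(t)-\lambda\sigma_{j-1}e_\omega(t-t_*)$ alternates $p+4$ times, at the nodes,
at these two points, and far right. This contradicts (R1) and (R3).

For $2\le j<p$, $P'$ vanishes at $z_{j-1}$ and $z_j$, so
$|P'(t)|\le(t-z_{j-1})(z_j-t)/2$ between them. Integration gives
$2\rho\le(z_j-z_{j-1})^3/12$, that is, $z_j-z_{j-1}\ge\omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}b)]
It suffices to show $x_p\le K$ for every $k$, because
Theorem~\ref{thm:main}a) then gives $E_K^r\le|P_k^{(r)}(0)|=E_k^r$.

Let $J$ be the least index with $2x_J>x_p$, so that
$x_p\le2(b_J+\dots+b_p)$. By Lemmas~\ref{lem:refl} and~\ref{lem:gaps}, the gaps
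$b_J,\dots,b_{p-1}$ are nonincreasing integers in $(\omega-2,\omega+2]$. They
hence form at most four runs of equal values. Moreover,
$\varphi_j:=x_j-\xi_j\in(0,\frac12)$ for $J\le j<p$.

Consider a run $b_{i+1}=\dots=b_{i+R}=b$ with $R\ge3$, and let
$i+1\le j\le i+R-2$. On $[x_{j-1},x_{j+2}]$, the function $\sigma_jP$ differs by
a quadratic polynomial from
\[
 -\frac{t^3}6+\frac{(t-\xi_j)_+^3-(t-\xi_{j+1})_+^3+(t-\xi_{j+2})_+^3}3 .
\]
Its third difference over the four equidistant nodes equals $8\rho$. Therefore,
\[
 8\rho=\frac{b^3}3+b^2(\varphi_j-\varphi_{j+1})
 -b(\varphi_j^2+\varphi_{j+1}^2)
 +\frac{\varphi_j^3+2\varphi_{j+1}^3+\varphi_{j+2}^3}3 ,
\]
which can be rearranged as
\begin{equation}\label{eq:tele}
 8\big[\rho-e_b(\varphi_{j+1})\big]=U_j-U_{j+1},\qquad
 U_j:=b^2\varphi_j-b\varphi_j^2+\frac{\varphi_j^3-\varphi_{j+1}^3}3 .
\end{equation}
Since $e_b(\varphi_{j+1})\in[B_b,A_b]$, the left sides of \eqref{eq:tele} have
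a common sign and modulus at least $8\delta$. The $U_j$ lie in
$[-\frac1{24},\frac{b^2}2-\frac b4+\frac1{24}]$, an interval of length less
than $b^2/2$. Summing over $j$ yields $R\le2+b^2/(16\delta)$, which also holds
if $R\le2$. Counting four runs and the last gap,
\[
 x_p\le2(\omega+2)\Big(9+\frac{(\omega+2)^2}{4\delta}\Big).
\]
As $x_p$ is an integer, this gives $x_p\le K$.
\end{IEEEproof}

\subsection{The case $n=3$ with $\rho$ in a band}

Call an alternating spline \emph{continuable} if it coincides on $[0,x_p]$ with
some $g\in\A_\infty$. If the accuracy settles after $k$ steps, then $P_k$ is
continuable. Conversely, if any alternating spline is continuable, then
Theorem~\ref{thm:main}a) shows that the accuracy settles after $x_p$ steps.
The next two lemmas show that, inside a band, a continuable $P_k$ has only
three nodes.

\begin{lem}\label{lem:end}
If $P=P_k$ is continuable, then
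$\sigma_pP'(x_p)\ge0\ge\sigma_pP'(x_p+\frac12)$.
\end{lem}

\begin{IEEEproof}
Multiply $P$ and $g$ by $\sigma_p$, so that $P(x_p)=\rho$ and $P'''=-1$ on
$I_p$. For $\tau\in\{x_p,x_p+\frac12\}$ and $\lambda\to1$, the function
$d(t):=P(t)-\lambda g(2\tau-t)$ alternates at the nodes, with $d(x_p)>0$.

Take $\tau=x_p$ and suppose $P'(\tau)<0$. By (R1), $d'$ alternates $p$ times in
$(0,\tau)$, ending with a positive value. The firm negative value
$d'(\tau)=(1+\lambda)P'(\tau)$ adds one alternation. Since $d''(\tau)\to0$,
(R1) and (R2) show that $d'''$ alternates $p$ times, contrary to (R3).

Take $\tau=x_p+\frac12$ and suppose $P'(\tau)>0$. From $g'''\ge P'''$ on
$(x_p,\infty)$, one has $g(\tau)\ge P(\tau)$ and $g'(\tau)\ge P'(\tau)$. For
$\lambda=1$, this means $d(\tau)\le0<d'(\tau)$. There is thus a
$t_*\in(x_p,\tau)$ with $d(t_*)<0<d'(t_*)$, and this persists for $\lambda<1$
near one. Then $d'$ alternates $p+1$ times in $(0,t_*)$, ending with a negative
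value. It is positive at $t_*$ and negative far right. Hence $d'''$ alternates
$p+1$ times, contrary to (R3).
\end{IEEEproof}

\begin{lem}\label{lem:four}
If $P=P_k$ is continuable and $p\ge3$, then $A_b<\rho<B_{b+1}$ for $b=b_p$.
\end{lem}

\begin{IEEEproof}
Put $\sigma:=\sigma_{p-1}$, $\tau:=x_{p-1}$, $\xi:=\xi_{p-1}<\tau$, and
$u(t):=\sigma[P(t)-P(2\tau-t)]$. For $t>\tau$,
$u'''(t)=1+\sigma P'''(2\tau-t)$ is nonnegative, and it equals two near $\tau$.
As $u''(\tau)=0$, $u$ is strictly convex on $[\tau,\infty)$. Also $u(\tau)=0$.

Suppose that $x_p>t_*:=2\tau-x_{p-2}$. Then $u(t_*)>0$ by
Lemma~\ref{lem:ext}b), so $u>0$ on $[t_*,\infty)$. However, $u(t)\le0$ at
$t=\min\{x_p,2\tau-x_{p-3}\}>t_*$. Indeed, $t$ and $2\tau-t$ are integers in
$[0,x_p]$, and $\sigma P(t)=-\rho$ or $\sigma P(2\tau-t)=\rho$. This
contradiction proves $x_p\le2\tau-x_{p-2}<2\tau$. It follows that
$u(x_p)\le0$, and strict convexity gives $u'(\tau)<0$, that is,
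$\sigma P'(\tau)<0$.

Lemma~\ref{lem:refl} now applies with $j=p-1$ and yields $\xi>\tau-\frac12$.
Since $\xi_{p-2}<x_{p-2}\le\tau-1$, one has $\sigma P'''=-1$ on
$(\tau-1,\xi)$. The function $\tilde u(t):=\sigma[P(t)-P(2\tau-1-t)]$ thus has
$\tilde u'''\le0$ on $[\tau-\frac12,\tau]$, while $\tilde u$ and $\tilde u''$
vanish at $\tau-\frac12$. It is therefore concave there, and
$\tilde u(\tau)>0$ by Lemma~\ref{lem:ext}b). Hence
$\sigma P'(\tau-\frac12)>0$.

Let $\Pi$ be the cubic that equals $P$ on $I_p$. On $I_{p-1}$, one has
$\sigma(\Pi'-P')=(t-\xi)^2$, so also $\sigma\Pi'(\tau-\frac12)>0$. Together
with $\sigma\Pi'(\tau)<0$ and Lemma~\ref{lem:end}, this locates both zeros of
$\Pi'$:
\[
 \sigma_p\Pi'(t)=\tfrac12(t-\tau+\alpha)(x_p+\beta-t),\qquad
 0<\alpha<\tfrac12,\quad0\le\beta\le\tfrac12 .
\]
Integration over $[\tau,x_p]$ gives
\[
 2\rho=\frac{b^3}{12}+\frac{(\alpha+\beta)b^2}4+\frac{\alpha\beta b}2 .
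\]
The right side strictly increases with $\alpha$ and $\beta$. It equals $2A_b$
for $\alpha=\beta=0$ and $2B_{b+1}$ for $\alpha=\beta=\frac12$.
\end{IEEEproof}

It remains to study three nodes $0$, $a$, and $\ell=a+b$, with $a,b\in\N$. The
corresponding alternating spline is the cubic
\begin{equation}\label{eq:Q}
 Q(t)=\rho-\frac{t(t-\ell)(t-\ell-s)}6,\qquad s:=\frac{12\rho}{ab}-b ,
\end{equation}
for which
\begin{equation}\label{eq:Qval}
 Q'(\ell)=\frac{\ell s}6,\quad
 Q''(\ell)=-\frac{\ell-s}3,\quad
 Q'(\ell+\tfrac12)=\frac1{24}-\frac{(\ell+1)(1-s)}6,\quad
 Q(\ell+1)=\rho-\frac{(\ell+1)(1-s)}6 .
\end{equation}

\begin{lem}\label{lem:cubic}
Let $0\le s<1$.
\begin{enumerate}[a)]
\item $|Q|\le\rho$ at $0,1,\dots,\ell$ if and only if $|b-2a|\le1$.
\item In that case, $Q$ is continuable if some $\eta\in[0,1]$ satisfies
\begin{equation}\label{eq:suff}
 Q'(\ell+\eta)\ge0,\qquad H:=\frac{\ell-s}3+\eta\le\frac\omega2,\qquad
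 2(1-\eta)^3\le(\ell+1)(1-s).
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
a) By \eqref{eq:Q}, $Q\le\rho$ on $[0,\ell]$. The cubic $Q+\rho$ is positive at
$0$ and $\ell$, and it vanishes at $a$ and somewhere beyond $\ell$. Its
negative set in $[0,\ell]$ is thus empty or an interval with endpoint $a$. So
only the signs of
\begin{align*}
 6[Q(a+1)+\rho]&=(a+1)(b-1)-(b+s)(b-a-1),\\
 6[Q(a-1)+\rho]&=(b+s)(b-a+1)-(a-1)(b+1)
\end{align*}
matter. The first expression is negative if $b\ge2a+2$, and the second if
$b\le2a-2$. They can be rewritten as $b(2a+1-b)+(1-s)(b-a-1)$ and
$(b+1)(b-2a+2)-(1-s)(b-a+1)$, which are nonnegative if $|b-2a|\le1$.

b) Let $g\in\Lc$ equal $Q$ up to $\ell+\eta$, have $g'''=1$ on the following
interval of length $H$, and have $g'''=0$ afterwards. Since
$Q''(\ell+\eta)=-H$, $g$ is concave on $[\ell,\infty)$, strictly so near
$\ell$, and affine after $t_*:=\ell+\eta+H$. By \eqref{eq:Qval} and
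\eqref{eq:suff},
\[
 g(\ell+1)\le Q(\ell+1)+\frac{(1-\eta)^3}3\le\rho=g(\ell).
\]
Concavity shows that $g\le\rho$ on $[\ell+1,\infty)$ and that the final slope
$-V$ is negative. With $v:=Q'(\ell+\eta)\ge0$, one has
$Q(\ell+\eta)\ge\rho$ and
\[
 V=\frac{H^2}2-v\le\frac{\omega^2}8,\qquad
 g(t_*)\ge\rho+vH-\frac{H^3}3\ge\rho-\frac{\omega^3}{24}=0 .
\]
Thus $g$ is nonnegative from $\ell$ up to a zero $t_\circ\ge t_*$. For
$t\ge t_\circ$, replace it by $(8V/\omega^2)\,e_\omega(t-t_\circ+\omega/2)$.
This function is in $\Lc$, is bounded by $\rho$, and has value $0$, slope $-V$,
and second derivative $0$ at $t_\circ$. By a), the modified $g$ belongs to
$\A_\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}a)]
Outside the bands, the accuracy settles by item~b). Let $\rho\in[B_q,A_q]$, and
suppose that it settles after $k$ steps. By Lemma~\ref{lem:four}, $P_k$ is a
cubic \eqref{eq:Q}. Lemma~\ref{lem:end} and \eqref{eq:Qval} give
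\begin{equation}\label{eq:nec}
 s\ge0,\qquad(\ell+1)(1-s)\ge\tfrac14 ,
\end{equation}
and then $|b-2a|\le1$ by Lemma~\ref{lem:cubic}a). From $24\rho=2ab(b+s)$,
\[
 (b-1)^3<24\rho<b(b+1)^2<24B_{b+1}.
\]
Hence $b=q$, and $\rho\le A_q$ becomes $2a(q+s)\le q^2$.

\emph{Even $q$.} Here $a=q/2$, so $s=0$ and $\rho=A_q$. Conversely, for
$\rho=A_q$ one has $\omega=q$, and these $a,b$ satisfy \eqref{eq:suff} with
$\eta=0$. The accuracy thus settles exactly at the right endpoint of the band.

\emph{Odd $q$.} Here $a=(q-1)/2$, which is impossible for $q=1$. For $q\ge3$,
the accuracy settles at a point of the band if and only if $Q$, with this $a$
and $b=q$, is continuable. The set of $\rho$ in the band with this property is
closed by compactness. It is convex, because $Q$ is affine in $\rho$ and the
conditions defining $\A_\infty$ are jointly convex in $(\rho,g)$. Put
$\ep:=1-s$, so that
\[
 24\rho=q^3-q-q(q-1)\ep,\qquad\ell+1=\frac{3q+1}2 .
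\]
The value $\rho=B_q$ corresponds to $\ep=1/(2q)$. By \eqref{eq:nec}, settling
requires $\ep\ge\ep_0:=1/(6q+2)$, which is $\rho\le\Theta_q$.

Let $\ep_1:=(1+1/q)^3\ep_0$, which is less than $3\ep_0<1/(2q)$. We verify
\eqref{eq:suff} for $\ep_1\le\ep\le1/(2q)$ and $\eta=\frac12-\frac1{2q}$. The
third condition is equivalent to $\ep\ge\ep_1$. The second follows from
\[
 2H=q-\frac1q+\frac{2\ep}3\le q-\frac2{3q},\qquad
 \Big(q-\frac2{3q}\Big)^3\le q^3-2q+\frac12\le24B_q\le\omega^3 .
\]
For the first, $Q''\le-(q-1)/2$ on $[\ell,\infty)$ and \eqref{eq:Qval} give
\[
 Q'(\ell+\eta)\ge Q'(\ell+\tfrac12)+\frac{q-1}{4q}
 \ge\frac1{24}-\frac{3q+1}{24q}+\frac16>0 .
\]
The set in question is therefore an interval $[B_q,\theta_q]$ with
$B_q<\theta_q\le\Theta_q$ and
\[
 \Theta_q-\theta_q\le\frac{q(q-1)(\ep_1-\ep_0)}{24}
 =\frac{3q^3-2q-1}{48(3q^3+q^2)}<\frac1{48},
\]
as claimed.
\end{IEEEproof}

Theorem~\ref{thm:main}d) now follows from Theorem~\ref{thm:main}c) for $n\ge4$
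and from Theorem~\ref{thm:three}a) for $n=3$. For $n=2$, it is part of
\cite[Theorem~1]{HSAG}, by which the accuracy settles after at most
$\lfloor2\sqrt\rho\rfloor+1$ steps.

\subsection{The case $n=3$ with closed-form accuracy}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}c)]
Apply Lemma~\ref{lem:cubic} with $\eta=0$. The first and third conditions in
\eqref{eq:suff} follow from \eqref{eq:window}. For the second, put
$\iota:=2a-b\in\{-1,0,1\}$. Then $2H\le b+\iota/3$, and $\ell+1\le5a$ gives
$2as\ge4/5$. Hence
\[
 (2H)^3\le b^3+\iota b^2+\frac b3+\frac1{27}\le2ab^2+2abs=\omega^3 .
\]
So $Q$ is continuable, and $E_k^r=|Q^{(r)}(0)|$ for all $k\ge\ell$.
Substituting $|Q'(0)|=\ell(\ell+s)/6$ and $Q''(0)=(2\ell+s)/3$ yields
\eqref{eq:closed}. The statement on the parabola is Lemma~\ref{lem:comp}b)
with $P=Q$.
\end{IEEEproof}

\section{Comparisons}

This section relates the results to the first-order differentiator
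of~\cite{HSAG} and to the continuous-time limits.

\subsection{First-Order Differentiator}

For $n=2$, the alternating spline with nodes $0$ and $\ell$ is a parabola, and
$LT|P'(0)|=LT\ell/2+2N/(T\ell)$. The best accuracy in~\cite{HSAG} is the
minimum of this expression over $1\le\ell\le k$. Theorem~\ref{thm:main}a)
extends this formula, and the optimality of the linear program, to all orders.
Where the fixed window of~\cite{HSAG} has no counterpart,
Theorem~\ref{thm:main}b) replaces it: for $0<\ep\le1/2$, a window of
$O(\kappa\log(1/\ep))$ samples is optimal up to the factor $1+\ep$. Its
duration is bounded as $T\to0$, because $\kappa T=\max\{T,(N/L)^{1/n}\}$.

\subsection{Continuous-Time Differentiators}

For $n=3$ and continuous measurements, the lower bounds of~\cite{SH26} tend to
the half-line values~\cite{Matorin}
\begin{equation}\label{eq:cont}
 \tfrac38(24N)^{2/3}L^{1/3}\qquad\text{and}\qquad(24N)^{1/3}L^{2/3}
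\end{equation}
for the first and second derivative. For all $L$ and $N$, three-point formulas
attain these values~\cite{Stechkin}. One might expect three samples to suffice
as well once $T$ is small enough. By Theorem~\ref{thm:three}a), however, there
are arbitrarily small sampling periods for which no finite number of samples
suffices.

\subsection{Numerical Example}

Let $n=3$, $L=1$, $T=0.1$, and $N=0.01$, so that $\rho=10$. Condition
\eqref{eq:window} holds with $a=3$ and $b=6$. From step nine on, the best
worst-case errors are $0.145$ and approximately $0.6222$, whereas
\eqref{eq:cont} gives approximately $0.1448$ and $0.6214$. For $N=0.009$, one
has $\rho=A_6$, and nine steps still suffice. For $N=0.0089$, one has
$\rho\in[B_6,A_6)$, and the accuracy never settles.

\section{Conclusion}

For uniformly sampled signals with known positive bounds on the noise and on
the $n$-th derivative, a linear program with best worst-case accuracy was given
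for every $n\ge2$. The convergence in a fixed number of steps known for $n=2$
was shown to fail for all $n\ge4$, and to hold for $n=3$ exactly outside the set
\eqref{eq:E}. The endpoints $\theta_q$ for odd $q\ge3$ were located only to
within $1/48$, and the bound in Theorem~\ref{thm:three}b) is not claimed to be
sharp.

\appendix

To justify Remark~\ref{rem:taylor}, take $n=3$, $k=2$, and $\m=\Oo$. Let
$\Delta_j^i$ be the expression inside the absolute value in \eqref{eq:lpb}.
Eliminating the other variables gives
\[
 f_0^1=-\tfrac32f_0^0+2f_1^0-\tfrac12f_2^0
 -\tfrac32\Delta_0^0+\tfrac12\Delta_0^1+\tfrac14\Delta_0^2+\tfrac12\Delta_1^0 .
\]
Under \eqref{eq:lpa}--\eqref{eq:lpb} alone, the quantities on the right can be
chosen independently within their bounds. The maximum of $|f_0^1|$ is then
$4\rho+5/6$. On the other hand, Theorem~\ref{thm:main}a) and \eqref{eq:Q} with
$a=b=1$ give $E_2^1=4\rho+1/3$.

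\end{document}
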